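# Differentially Private Projections that Preserve Conditional Frequencies: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before a private histogram is computed, high-dimensional data is projected onto a few attributes, which should preserve the conditional frequencies of the label. The discernibility algorithm for this task counts pairs of records, and can destroy every one of these frequencies while meeting its guarantee. We ask how many attributes an efficient algorithm must keep in order to preserve the frequencies themselves. If $k$ out of $m$ attributes suffice for a data set of $n$ records, the answer is $\frac12 k\log_2 n$. With $(\frac12+\gamma)k\log_2 n$ attributes, an $\epsilon$-differentially private polynomial time algorithm achieves total variation loss $O(\mathrm{OPT}_k+n^{1-c}+k\log n\log m/\epsilon)$, summed over the records, on any data set and for any number of labels. With $(\frac12-\gamma)k\log_2 n$ attributes, no polynomial time algorithm does noticeably better than discarding all attributes, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, the term $k\log n\log m/\epsilon$ is optimal for polynomially small $\epsilon$, although an exhaustive private search avoids the factor $\log n$.

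## 1 Introduction

A noisy histogram is a convenient way to release sensitive data, since any number of analyses can be run on it at no further cost in privacy. It is only useful when the data has few dimensions. Vinterbo [22] therefore proposed to first select attributes privately, aiming to preserve the conditional frequencies of the label. He showed that an attribute set preserves them exactly if it discerns all differently labelled pairs of records that can be discerned at all. His algorithm PrivateKD approximately maximizes the number of such pairs that are discerned.

The step from all pairs to most pairs loses the original aim. There are order $n^2$ pairs, and missing $n/2$ of them can be enough to turn every conditional distribution into a coin flip. This leaves a basic question unanswered. Suppose that some $k$ attributes nearly preserve the conditional frequencies. How many attributes does an efficient, private algorithm need in order to nearly preserve them too?

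We answer this question including the leading constant. In particular we *a.* give a private algorithm that needs $(\frac12+\gamma)k\log_2 n$ attributes for any fixed $\gamma>0$, *b.* show that with $(\frac12-\gamma)k\log_2 n$ attributes it is hard even to predict a binary label better than by guessing, and *c.* show that efficiency raises the cost of privacy by a factor of order $\log n$, which our algorithm matches. To our knowledge, both sides of the threshold are new also without privacy.

**Other Related Work.** Choosing few attributes that approximately preserve the label distribution is studied in rough set theory, where Ślęzak [19] proves NP-hardness of exact minimization. The best earlier guarantee we know of is that of greedy set cover [14] on pairs. It is not private, assumes that $k$ attributes preserve the frequencies exactly, and uses $(1+o(1))k\ln n$ attributes to reach loss $o(n)$. Our threshold is about $0.72\,k\ln n$. Private methods that filter attributes by individual scores [20,21] cannot see attributes that are only informative jointly.

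Hardness of predicting a label from few variables is shown by Bhattacharyya et al. [2], Koch et al. [17] and Hirahara [13]. These works do not locate a threshold in terms of the number of records. The tight hardness of set cover [4,6] concerns covering every element, and a constant fraction of the elements is easy to cover with $O(k)$ sets.

We borrow several tools. The private covering subroutine is the greedy algorithm of Gupta et al. [10] with the subsampling argument of Ghazi et al. [9]. Their guarantees require a sum of per-record objectives, which our loss is not. Bounded weights are taken from logistic and private boosting [3,8], and the random coloring is correlated sampling [16]. Berman et al. [1] improve on pair counting by an entropy potential when there are no labels. Our potential interpolates between pair counting and the splitting criterion of Kearns and Mansour [15]. The lower bounds use secret sharing as in [13], padding of questions as in [7], and a packing argument [11].

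## 2 Methods

Let $X$ be a list of $n\ge2$ records, let $A$ be a set of $m\ge 2$ attributes with finite ranges, and let $f$ be a label with finite range $V_f$. A set $S\subseteq A$ *discerns* a pair of records if they differ in some attribute of $S$. The *classes* of $S$ are the maximal groups of records that agree on $S$. Let $p_S(x)$ be the relative frequency distribution of the labels in the class of $x$. This is the conditional density $\hat p$ of [22]. With $\mathrm{TV}$ denoting total variation distance, define for $1\le k\le m$

$$L(S)=\sum_{x\in X}\mathrm{TV}\big(p_S(x),p_A(x)\big),\qquad \mathrm{OPT}_k=\min_{|S|\le k}L(S).$$

Thus $S$ preserves all conditional frequencies exactly when $L(S)=0$.

Let $\mathrm{err}(S)$ be the least number of records misclassified by a function of the attributes in $S$. If $f$ is binary and determined by $A$, then a class with label counts $r$ and $b$ contributes $2rb/(r+b)$ to $L(S)$. In this case

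$$\mathrm{err}(S)\le L(S)\le n/2. \tag{1}$$

**Definition 1 ([5]).** *A randomized algorithm is $\epsilon$-differentially private if replacing one record changes the probability of any set of outputs by a factor of at most $e^\epsilon$.*

We assume $0<\epsilon\le1$. Real arithmetic and draws from standard distributions count as single steps. All proofs are in Appendix A.

### 2.1 Discernibility and Conditional Frequencies

To select $K$ attributes, PrivateKD repeatedly picks an unused attribute with probability proportional to $\exp(\epsilon\Delta/(4Kn))$, where $\Delta$ is the number of newly discerned ordered pairs with different labels. It can fail to control $L$ however large the data set is.

**Proposition 1.** *Let $m\ge3$, $K<m$, and let $4$ divide $n$. There is a data set with binary labels and $\mathrm{OPT}_2=0$ on which* PrivateKD *returns $K$ attributes with $L=n/2$, except with probability at most $2K/(m-K)+m\exp(-\epsilon(n-4)/(16K))$.*

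### 2.2 Reduction to Two Colors

We first replace distributions on $V_f$ by colors. Draw an infinite sequence of independent triples $(v_i,\xi_i,c_i)$, uniform in $V_f\times[0,1]\times\{\text{red},\text{blue}\}$. A distribution $p$ gets the color $c_i$ of the first $i$ with $\xi_i<p(v_i)$. A record $x$ gets the color of $p_A(x)$. If class $C$ has $r_C$ red and $b_C$ blue records, put

$$M(S)=E\sum_{C}\min(r_C,b_C),$$

where the sum is over the classes of $S$ and the expectation is over the coloring. Adding attributes to $S$ cannot increase $M(S)$.

**Lemma 1.** *Two distributions at total variation distance $t$ get different colors with probability $t/(1+t)$. Furthermore, $L(S)/4\le M(S)\le L(S)$ for all $S$.*

### 2.3 Weighted Discernibility

Fix $s\in(0,1]$ and let

$$\rho=2(1-2^{-s})\in(0,1].$$

We measure a class with color counts $r,b$ by $(rb)^{(1+s)/2}$. For $s=1$ this counts pairs. A smaller $s$ lowers the initial value to at most $n^{1+s}$, but also slows the rate at which discerning pairs reduces it. The next lemma shows that this rate is at least $\rho$.

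**Lemma 2.** *If $u_i\ge0$ and $\sum_i u_i\le1$, then $1-\sum_iu_i^{1+s}\ge\rho\,(1-\sum_iu_i^2)$.*

Equality holds at $(\frac12,\frac12)$. For probability vectors, the limit $s\to0$ is a known inequality between entropy and the index of coincidence [12]. Our threshold arises as $\lim_{s\to0}(s\ln n)/\rho=\frac12\log_2n$.

For privacy, no record may carry much weight. Given $\lambda>0$ and a class with $r,b\ge1$, define

$$g=\min(r,b),\qquad \varphi=(rb)^{(1+s)/2},\qquad w=\frac{g\,\lambda\varphi}{g+\lambda\varphi}.$$

Give each (red, blue) pair in the class the weight $w/(rb)$. Classes of one color contribute zero, here and below. Replace each pair of records by its pair of attribute vectors, add the weights over the classes of $S$, and take the expectation over the coloring. The result is a measure $\mu_{S,\lambda}$ on pairs of attribute vectors.

For such a measure $\mu$, we write $\|\mu\|$ for its $\ell_1$ norm and $\mu(T)$ for the mass of the pairs discerned by $T\subseteq A$. The potential corresponding to these weights is

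$$H(S,\lambda)=E\sum_C g_C\ln(1+\lambda\varphi_C/g_C).$$

**Lemma 3.** *Let $\mu=\mu_{S,\lambda}$, $T\subseteq A$ and $0\le\theta<1$.*

*(a) Replacing one record changes $\mu$ by at most $12$ in $\ell_1$ norm.*

*(b) $\mu(T)\ge\|\mu\|-L(T)$.*

*(c) If $\lambda\ge1$, then $\|\mu\|\ge M(S)/2$.*

*(d) $H\big(S\cup T,\frac{\lambda}{1-\theta}\big)\le H(S,\lambda)+\frac{\theta\|\mu\|-\rho\,\mu(T)}{1-\theta}$.*

### 2.4 Differentially Private Projection

In addition to $k,\epsilon$ and $s$, Algorithm 1 takes an accuracy $\eta\in(0,\frac14]$ and a tolerated loss $\tau\in[1,n]$. It uses the data-independent quantities

$$\Lambda=1+s\ln n+\ln\frac n\tau,\qquad \ell=\lceil\eta k\rceil,\qquad \theta=\frac{(1-2\eta)\rho\ell}{k},$$

$$J_1=\lceil\Lambda/\theta\rceil,\qquad J=\Big\lceil \frac{J_1}{1-\eta}\Big\rceil,\qquad \kappa=\frac{\epsilon}{12J},\qquad \lambda_j=\frac{\tau}{n^{1+s}(1-\theta)^{j}}.$$

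**Algorithm 1.** Private selection of attributes that preserve conditional frequencies.

```
PrivateCF(X)
  S ← ∅
  for j = 0 to J − 1 do
     S ← S ∪ Cover(μ_{S,λ_j})
  return S

Cover(μ)
  P ← multiset holding, independently for each pair e,
      Poisson(κ · mass of e under μ) copies of e
  T ← ∅
  repeat ℓ times
     pick a ∈ A with probability ∝ 2^(number of pairs in P discerned by a)
     T ← T ∪ {a}
     delete from P the pairs discerned by a
  return T
```

The measure need not be computed. To draw $P$, run a Poisson$(\kappa n)$ number of independent trials. Each trial draws a fresh coloring and returns at most one pair, each with probability equal to its weight divided by $n$. The expected running time is therefore polynomial in $n,m,|V_f|,1/s$ and $1/\eta$.

**Lemma 4.** *Replacing $\mu$ by $\mu'$ changes the probability of any output of* Cover *by a factor of at most $e^{\kappa\|\mu-\mu'\|}$. If $|S^*|\le k$, the output $T$ satisfies*

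$$E\,\mu(T)\ge(1-\eta)\frac{\ell}{k}\,\mu(S^*)-\frac{2\ell\ln m}{\eta\kappa}.$$

**Theorem 1.** PrivateCF *is $\epsilon$-differentially private. On every data set it returns a set $S$ of at most*

$$K=\frac{k\,\big(1+s\ln n+\ln(n/\tau)\big)}{2(1-3\eta)(1-2^{-s})}+3k$$

*attributes, and*

$$E\,L(S)\le\frac{8(\mathrm{OPT}_k+\tau)}{\eta^2}+\frac{192\,K\ln m}{\eta^4\epsilon}.$$

**Corollary 1.** *(a) For every $\gamma>0$ there is a $c>0$ such that, for large $n$ and suitable parameters,* PrivateCF *returns at most $(\frac12+\gamma)k\log_2n$ attributes with*

$$E\,L(S)=O_\gamma\big(\mathrm{OPT}_k+n^{1-c}+k\log n\log m/\epsilon\big).$$

*(b) With at most $8k\ln n+7k$ attributes, it achieves $E\,L(S)=O(\mathrm{OPT}_k+k\log n\log m/\epsilon)$.*

## 3 Lower Bounds

### 3.1 Setup

**Label Cover.** An instance consists of a bipartite multigraph with edge set $\mathcal E$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. An assignment of symbols to the vertices satisfies $e$ if $\pi_e$ maps the symbol of its left end to that of its right end. The *value* is the largest fraction of edges that an assignment satisfies.

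Dinur and Steurer [4, Corollary 1.4 of the arXiv version] prove the following for every constant $c>0$. Given an instance of size $N$ with alphabet size at most $N$, it is NP-hard to decide whether its value is $1$ or at most $(\log N)^{-c}$. By repeating edges, we may assume that $N=|\mathcal E|\ge|\Sigma|$ and that the two cases are value $1$ and value at most $(\log N)^{-3}$.

**Data Sets.** For each symbol we split the label into two one-bit shares. A satisfying assignment collects two matching shares in every block of records. Without one, $tk$ attributes collect at most about $2t$ unrelated shares. These are useless until they begin to identify individual records, at $2t\approx\log_2n$.

The main difficulty is that an attribute set can concentrate its budget and so succeed on a constant fraction of the blocks. We prevent this by distributing shares with harmonic weights. A weighted sum with these weights concentrates from above when only the mean of its terms is bounded.

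Fix $\gamma\in(0,\frac14)$ and let $\zeta=\gamma^3/32$. Choose a constant $D$ with $Z=\sum_{i=1}^D1/i\ge4/(\gamma\zeta)$. There are $R=2D$ *positions*, with weights $q_i=q_{D+i}=1/(iZ)$ for $1\le i\le D$. A *slot* is a tuple $c\in\mathcal E^R$. The attributes are the pairs $(c,\boldsymbol\sigma)$ of a slot and a tuple $\boldsymbol\sigma\in\Sigma^R$. Put

$$k=N^R,\qquad h=\lceil(2R+3)\gamma^{-1}\log_2N\rceil,\qquad Q=N^{2R+1}.$$

A *template* has $2^hN$ records with label $0$ and as many with label $1$. Each of its records carries an independent uniform bit $z_\sigma$ for each $\sigma\in\Sigma$. The data set consists of $Q$ *blocks*, all copies of one template. Attribute values are defined independently in each block as follows.

1. Let $v$ be the right end of a uniform edge.
2. Independently for each position $i$, draw a uniform edge $e_i$ at $v$ and a uniform $t_i\in\{1,\dots,R\}$. Draw a slot $c_i$ whose entry $t_i$ is a uniform edge at the left end of $e_i$, and whose other entries are independent uniform edges.
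3. Independently for each $\sigma$, draw independent positions $\alpha(\sigma)\le D$ and $\alpha'(\sigma)>D$ with probabilities $q_i$. Let the share $y_{i,\sigma}$ be $z_\sigma$ if $i=\alpha(\sigma)$, be $z_\sigma\oplus f$ if $i=\alpha'(\sigma)$, and be $0$ otherwise.
4. Give attribute $(c,\boldsymbol\sigma)$ the value $\bigoplus_{i:\,c_i=c}y_{i,\pi_{e_i}(\boldsymbol\sigma[t_i])}$, omitting terms with an undefined projection.

The number of records is $n=2^{h+1}N^{2R+2}$, which is polynomial in $N$. The choice of $h$ gives

$$h\ge(1-\gamma)\log_2n,\qquad k\le m\le N^{2R}\le n^\gamma. \tag{2}$$

### 3.2 Results

**Lemma 5.** *If the instance has value $1$, then $f$ is the parity of $k$ attributes. If it has value at most $(\log N)^{-3}$, then with probability $1-o(1)$ every $S$ with $|S|\le(\frac12-\gamma)k\log_2n$ has $\mathrm{err}(S)\ge(\frac12-\gamma)n$.*

**Theorem 2.** *Fix $\gamma\in(0,\frac14)$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is no randomized polynomial time algorithm, private or not, that on every input with $\mathrm{OPT}_k=0$ returns with probability at least $1/2$ a set $S$ satisfying*

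$$|S|\le(\tfrac12-\gamma)k\log_2n\quad\text{and}\quad L(S)<(\tfrac12-\gamma)n.$$

*This holds even if all attributes are binary, $m\le n^\gamma$, and the label is the parity of $k$ attributes.*

On such inputs the empty set has loss at most $n/2$. On the other hand, for constant $\epsilon$, Corollary 1(a) gives loss $n^{1-\Omega(1)}$. The achievable average loss thus drops from essentially $\frac12$ to essentially $0$ at $\frac12k\log_2n$ attributes, and privacy does not move this point.

We turn to the term $k\log n\log m/\epsilon$. It can be reduced by giving up either efficiency or privacy.

**Proposition 2.** *There is an $\epsilon$-differentially private algorithm, not running in polynomial time, that returns $k$ attributes with $E\,L(S)\le4\,\mathrm{OPT}_k+48k\ln m/\epsilon$. If $\mathrm{OPT}_k=0$, a non-private polynomial time algorithm returns at most $\lceil2k\ln n\rceil$ attributes with $L(S)=0$.*

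An algorithm that is both efficient and private cannot reduce it, even if it may return far more attributes.

**Theorem 3.** *Fix $\beta\in(0,1)$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider inputs with $m=n$, $k\le n^{1/4}$ and $\epsilon=n^{-\beta}$. There is no $\epsilon$-differentially private polynomial time algorithm that always returns at most $\sqrt m$ attributes and, whenever $n$ is large and $\mathrm{OPT}_k=0$, satisfies*

$$E\,L(S)\le\frac{\beta^2}{4000}\cdot\frac{k\log_2n\,\log_2m}{\epsilon}.$$

Both reductions only need to sample the output of the algorithm up to total variation $o(1)$. They therefore also apply to algorithms such as PrivateCF that use exact sampling and expected polynomial time.

## 4 Discussion

We determined the number of attributes that an efficient algorithm needs to preserve conditional frequencies, and attained it under pure differential privacy. Discernibility remains a suitable tool, provided that pairs are weighted according to the class they lie in. The weights $w/(rb)$ bound the influence of each record, allow for an imperfect optimum, and yield the optimal constant.

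The loss $L$, like the criterion in [22], is empirical. A set of order $k\log n$ attributes can have many small classes, so a small loss does not by itself imply good prediction on new data or an accurate noisy histogram. Theorem 2 shows that, in the worst case, efficient selection cannot avoid sets of this size. We have not evaluated the algorithm experimentally, and the constants in the loss bound are not optimized.

Two questions remain. Theorem 3 requires polynomially small $\epsilon$, and we do not know whether the factor $\log n$ is needed when $\epsilon$ is constant. Also, for loss $n^b$ with fixed $0<b<1$, and with $\mathrm{OPT}_k$ and the privacy term no larger than this, Theorem 1 uses essentially

$$k\ln n\cdot\min_{0<s\le1}\frac{1+s-b}{2(1-2^{-s})}$$

attributes. This improves on pair counting when $b>2-\log_2e$. We have proved it optimal only in the limit $b\to1$.

## A Proofs

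We use a standard property of the exponential mechanism [18]. If one of at most $W$ items is drawn with probability proportional to $e^{u}$, where $u$ is its score, then

$$E\,u\ge\max u-\ln W. \tag{3}$$

Indeed, $E\,u$ plus the entropy of the draw equals $\ln\sum e^u$.

**Proof of Proposition 1.** Take records $(i,b)$ with $1\le i\le n/2$ and $b\in\{0,1\}$. Let $f=b$, $a_1=i$, $a_2=i\bmod2$ and $a_3=(i+b)\bmod2$, and let the other attributes be constant. Since $f=a_2\oplus a_3$, we have $\mathrm{OPT}_2=0$. A set without $a_3$ has balanced labels in every class, and so has loss $n/2$.

Initially $\Delta/n$ is $n/2-1$ for $a_1$ and at most $n/4$ for every other attribute. The first pick is thus $a_1$ except with probability at most $m\exp(-\epsilon(n-4)/(16K))$. After that, $\Delta/n$ is $1$ for $a_3$ and $0$ for the rest. Each later pick is therefore $a_3$ with probability at most $e^{1/4}/(m-K)\le 2/(m-K)$. □

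**Proof of Lemma 1.** Let $p,p'$ be at distance $t$, and consider the first $i$ with $\xi_i<\max(p(v_i),p'(v_i))$. Both distributions use this index with probability

$$\frac{\sum_v\min(p(v),p'(v))}{\sum_v\max(p(v),p'(v))}=\frac{1-t}{1+t}.$$

Otherwise they use different indices and get independent colors. This proves the first claim.

Fix a class $C$ of $S$. Its label distribution $\bar p$ is the average of $p_A(x)$ over $x\in C$. At least $\min(r_C,b_C)$ records differ in color from $\bar p$, and the expected number of such records is at most $\sum_{x\in C}\mathrm{TV}(p_A(x),\bar p)$. Conversely, by the first claim and convexity,

$$E\min(r_C,b_C)\ge\frac{E\,r_Cb_C}{|C|}\ge\frac1{4|C|}\sum_{x,y\in C}\mathrm{TV}(p_A(x),p_A(y))\ge\frac14\sum_{x\in C}\mathrm{TV}(p_A(x),\bar p).$$

Summing over the classes gives both inequalities. □

**Proof of Lemma 2.** Let

$$\psi(u)=\frac{1-u^s}{1-u}=s\int_0^1\big(z+(1-z)u\big)^{s-1}dz .$$

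The integral shows that $\psi$ is convex and non-increasing on $[0,1]$. Also $\psi(0)=1$ and $\psi(\frac12)=\rho$. The left side of the claim minus the right side equals

$$(1-\rho)\Big(1-\sum_iu_i\Big)+\sum_iu_i(1-u_i)\big(\psi(u_i)-\rho\big). \tag{4}$$

If all $u_i\le\frac12$, every term is non-negative.

Otherwise let $u_1=1-t$ with $t<\frac12$. The numbers $1-\sum_iu_i$ and $u_2,u_3,\dots$ are non-negative and sum to $t$. Their coefficients in (4), namely $1-\rho$ and $(1-u_i)(\psi(u_i)-\rho)$, are all at least $(1-t)(\psi(t)-\rho)$. Hence (4) is at least $t(1-t)\big(\psi(t)+\psi(1-t)-2\rho\big)$, which is non-negative by convexity. □

**Proof of Lemma 3.** (a) The pair weights are defined for any colored list of records. Insert one record, say a red one, into a class with counts $r,b$, and let $w'$ be the new weight of the class. The new pairs have total weight $w'/(r+1)\le1$. If $r=0$ or $b=0$, there are no old pairs in the class.

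Otherwise $g$ and $\varphi$ each grow by a factor between $1$ and $(r+1)/r$. Since $w$ is non-decreasing and homogeneous of degree one in $(g,\varphi)$, we get $w\le w'\le w(r+1)/r$. So no old pair gains weight, and together the old pairs lose $w-w'r/(r+1)\le w'/(r+1)\le1$. One insertion or deletion of a colored record thus changes the weights by at most $2$ in $\ell_1$ norm.

Now add a record to a data set in which $j$ records have the same attribute vector, and use the same triples to color both data sets. Only for these $j$ records does $p_A$ change, and it moves by at most $1/(j+1)$. By Lemma 1 they change color with probability at most $1/(j+1)$. Recoloring them amounts to $2j$ insertions and deletions. Including the new record, the expected number of these operations is at most $3$. Replacing a record takes at most $6$ operations in expectation, and (a) follows by the triangle inequality.

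(b) Fix the coloring. Since $w\le\min(r,b)$, the pairs containing a given record weigh at most $1$ in total. In each class of $T$, mark the records of a less frequent color. Every (red, blue) pair not discerned by $T$ contains a marked record. Taking expectations, $\|\mu\|-\mu(T)\le M(T)\le L(T)$.

(c) Here $\lambda\varphi\ge\sqrt{rb}\ge g$, so $w\ge g/2$.

(d) Fix the coloring and a class of $S$ with $r,b\ge1$. Let $T$ split it into parts with counts $r_i,b_i$ and corresponding values $g_i,\varphi_i$. Put $u_i=\sqrt{r_ib_i/(rb)}$. By the Cauchy–Schwarz inequality, $\sum_iu_i\le1$. The fraction of the (red, blue) pairs that $T$ discerns is $c=1-\sum_iu_i^2$. Lemma 2 gives $\sum_i\varphi_i\le(1-\rho c)\varphi$, and clearly $\sum_ig_i\le g$.

The function $G(g,y)=g\ln(1+y/g)$, with $G(0,y)=0$, is concave and homogeneous of degree one, hence superadditive. It is also non-decreasing in both arguments. Using this, and then the tangent in $y$ at $\lambda\varphi$,

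$$\sum_iG\Big(g_i,\frac{\lambda\varphi_i}{1-\theta}\Big)\le G\Big(g,\frac{1-\rho c}{1-\theta}\lambda\varphi\Big)\le G(g,\lambda\varphi)+w\,\frac{\theta-\rho c}{1-\theta}.$$

Sum over the classes and take expectations, noting that $E\sum w=\|\mu\|$ and $E\sum wc=\mu(T)$. □

**Proof of Lemma 4.** Fix a sequence of $\ell$ picks. Given $P$, its probability is a product of $\ell$ fractions. Adding one pair to $P$ decreases no denominator. It changes at most one numerator, by a factor $2$, because the pair is deleted once it is discerned. So the probability at most doubles.

Suppose first that $\mu'\ge\mu$, and let $d=\kappa\|\mu'-\mu\|$. The sample for $\mu'$ is the sample for $\mu$ together with an independent sample of size $Y\sim\text{Poisson}(d)$. The ratio of the probabilities of the sequence under $\mu'$ and $\mu$ therefore lies between $\Pr[Y=0]=e^{-d}$ and $E\,2^Y=e^d$. In general, compare both measures to their pointwise minimum. This proves the first claim.

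Let $\nu(T)$ count the pairs of the initial sample that $T$ discerns. When the current set is $T'$, some attribute discerns at least $(\nu(S^*)-\nu(T'))/k$ of the remaining pairs. By (3), the pick falls short of this by at most $\log_2m$ in expectation. Iterating, and using $E\,\nu(S^*)=\kappa\mu(S^*)$ and $\ell-1\le\eta k$,

$$E\,\nu(T)\ge\big(1-(1-\tfrac1k)^\ell\big)\kappa\mu(S^*)-\ell\log_2m\ge(1-\tfrac\eta2)\tfrac\ell k\,\kappa\mu(S^*)-\ell\log_2m. \tag{5}$$

For each fixed $T'$, we have $E\exp\big(\eta\nu(T')-(e^\eta-1)\kappa\mu(T')\big)=1$. There are at most $m^\ell$ possible outputs. Summing over them and applying Jensen's inequality gives $E[\eta\nu(T)-(e^\eta-1)\kappa\mu(T)]\le\ell\ln m$. Since $1-\eta/2\le\eta/(e^\eta-1)\le1$,

$$\kappa\,E\,\mu(T)\ge(1-\tfrac\eta2)E\,\nu(T)-\frac{\ell\ln m}{\eta}.$$

Substitute (5) and use $\log_2m\le(\ln m)/\eta$. □

**Proof of Theorem 1.** Given the earlier outputs, each call to Cover is $12\kappa$-differentially private by Lemmas 3(a) and 4. The $J$ calls compose to $\epsilon$. The number of attributes is at most

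$$\ell J\le\ell\Big(\frac{\Lambda/\theta+1}{1-\eta}+1\Big)\le\frac{k\Lambda}{(1-\eta)(1-2\eta)\rho}+3\ell\le K.$$

Let $S_j$ be the set held after $j$ calls. Write $\mu_j=\mu_{S_j,\lambda_j}$ and $H_j=H(S_j,\lambda_j)$, and put

$$B=\mathrm{OPT}_k+\frac{2k\ln m}{\eta\kappa}.$$

Apply Lemmas 3(b) and 4 to a set $S^*$ attaining $\mathrm{OPT}_k$. Given $S_j$, the next output $T$ satisfies $E\,\mu_j(T)\ge\frac\ell k\big((1-\eta)\|\mu_j\|-B\big)$. By Lemma 3(d) and the definition of $\theta$,

$$E\,H_{j+1}\le E\,H_j+\frac{\rho\ell}{k(1-\theta)}\big(B-\eta\,E\|\mu_j\|\big).$$

The coefficient $\rho\ell/(k(1-\theta))$ is at least $\theta$, and $\theta\ge1/J$. Moreover, $H_0\le\lambda_0n^{1+s}=\tau$ and $H_J\ge0$. Summing over $j$ therefore yields

$$\eta\sum_{j=0}^{J-1}E\|\mu_j\|\le J(B+\tau). \tag{6}$$

There are at least $\eta J$ indices $j$ with $J_1\le j<J$, and each has $\lambda_j\ge1$. For these, Lemma 3(c), the monotonicity of $M$ and Lemma 1 give

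$$\|\mu_j\|\ge M(S_j)/2\ge M(S_J)/2\ge L(S_J)/8.$$

Hence (6) implies $E\,L(S_J)\le8(B+\tau)/\eta^2$. Finally, $kJ\le\ell J/\eta\le K/\eta$, so $B\le\mathrm{OPT}_k+24K\ln m/(\eta^2\epsilon)$. □

**Proof of Corollary 1.** For (a), take $s=\eta$ and $\tau=n^{1-\eta^2}$. Then

$$K=\frac{\eta(1+\eta)}{2(1-3\eta)(1-2^{-\eta})}\,k\ln n+O_\eta(k).$$

The coefficient tends to $1/(2\ln2)$ as $\eta\to0$, so a small enough $\eta$ and $c=\eta^2$ will do. For (b), take $s=\tau=1$ and $\eta=\frac14$. □

**Proof of Lemma 5.** Suppose an assignment satisfies all edges. For each slot, select the attribute whose tuple lists the symbols assigned to the left ends of the slot's edges. Consider a block whose vertex $v$ has symbol $\sigma$. There the parity of these $k$ attributes is $\bigoplus_iy_{i,\sigma}=f$.

Now let the value be at most $(\log N)^{-3}$, and fix $S$ with $|S|\le(\frac12-\gamma)k\log_2n$. Write $S_c=\{\boldsymbol\sigma:(c,\boldsymbol\sigma)\in S\}$. In a random block, put

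$$s_i=|S_{c_i}|,\qquad P_i=\{\pi_{e_i}(\boldsymbol\sigma[t_i]):\boldsymbol\sigma\in S_{c_i}\},$$

$$I=\{\sigma:\sigma\in P_{\alpha(\sigma)}\},\qquad I'=\{\sigma:\sigma\in P_{\alpha'(\sigma)}\}.$$

Call the block *good* if $I\cap I'=\emptyset$ and $|I|+|I'|\le h$. Each $c_i$ is a uniform slot. Thus the $s_i$ are identically distributed, and by (2) their mean is $|S|/k\le(1-\gamma)h/2$. We bound the probabilities of four events.

*i. Some $q_is_i$ exceeds $\zeta h$.* This has probability at most

$$2\sum_{i\ge1}\Pr[s_1>i\,\zeta hZ]\le\frac{2E\,s_1}{\zeta hZ}\le\frac\gamma4 .$$

*ii. The truncated sum is large.* Let $Y_i=q_is_i$ if this is at most $\zeta h$, and $Y_i=0$ otherwise. Let $Y=\sum_iY_i$. Since the weights sum to $2$, we have $E\,Y\le(1-\gamma)h$ and $\sum_i\mathrm{Var}\,Y_i\le\zeta h^2$.

View $Y_i$ as a function of a uniform slot. Let $G_t(e)$ be its mean given that entry $t$ equals $e$, minus its overall mean. The $G_t$ are projections of $Y_i-E\,Y_i$ onto mutually orthogonal subspaces, so $\sum_tE\,G_t^2\le\mathrm{Var}\,Y_i$. Let $e'$ be the edge drawn at the left end of $e_i$. Then

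$$E[Y_i\mid v]-E\,Y_i=\frac1R\sum_tE[G_t(e')\mid v].$$

Since $e'$ is uniform, Jensen's inequality gives $\mathrm{Var}\,E[Y_i\mid v]\le\mathrm{Var}\,Y_i/R$. The $Y_i$ are independent given $v$, so $\mathrm{Cov}(Y_i,Y_j)\le\sqrt{\mathrm{Var}\,Y_i\,\mathrm{Var}\,Y_j}/R$ for $i\ne j$. There are $R$ positions, so the Cauchy–Schwarz inequality gives $\mathrm{Var}\,Y\le2\sum_i\mathrm{Var}\,Y_i\le2\zeta h^2$. By Chebyshev's inequality,

$$\Pr[Y>(1-\gamma/2)h]\le8\zeta/\gamma^2=\gamma/4.$$

*iii. Event i does not occur, but $P_i\cap P_j\neq\emptyset$ for some $i\ne j$.* Outside event i, all $s_i$ are at most $B=\zeta hDZ=O(\log N)$. Define a random assignment, independently for each vertex, as follows.

- For a left vertex, draw $(t,c)$ as in step 2 for an edge with that left end. Draw a uniform $\boldsymbol\sigma\in S_c$ and assign $\boldsymbol\sigma[t]$.
- For a right vertex, draw $(e,t,c)$ as in step 2. Draw a uniform $\boldsymbol\sigma\in S_c$ and assign $\pi_e(\boldsymbol\sigma[t])$.

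Where this is undefined, assign any symbol. Fix $i\ne j$. A uniform edge, together with the draws at its two ends, has the same distribution as $(e_i,t_i,c_i,e_j,t_j,c_j)$. If $s_i,s_j\le B$ and $P_i\cap P_j\ne\emptyset$, the edge is satisfied with probability at least $B^{-2}$. Hence event iii has probability at most $R^2B^2(\log N)^{-3}=o(1)$.

*iv. Events i and ii do not occur, but $|I|+|I'|>h$.* Condition on steps 1 and 2. Then $|I|+|I'|$ is a sum of independent indicators with mean $\sum_iq_i|P_i|\le Y\le(1-\gamma/2)h$. By Chebyshev's inequality, the probability is at most $4/(\gamma^2h)=o(1)$.

Outside these four events the block is good. So for large $N$, uniformly in $S$, a block fails to be good with probability at most $3\gamma/4$. By Hoeffding's inequality, more than $\gamma Q$ blocks fail with probability at most $e^{-\gamma^2Q/8}$. There are at most $2^m$ sets $S$, and $Q\ge mN$. Thus, with probability $1-o(1)$, every admissible $S$ has at least $(1-\gamma)Q$ good blocks.

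Next consider the template. For a label, a set of $j\le h$ symbols and values for their bits $z_\sigma$, the expected number of matching records is $2^{h-j}N\ge N$. There are at most $2(2N+1)^h=e^{O(\log^2N)}$ such choices. By Chernoff's bound, each count is below $(1-\gamma)2^{h-j}N$ with probability at most $e^{-\gamma^2N/2}$. With probability $1-o(1)$ none of them is.

In a good block, every attribute in $S$ is a function of the $j=|I|+|I'|$ bits $z_\sigma$ for $\sigma\in I$ and $z_\sigma\oplus f$ for $\sigma\in I'$. These bits involve distinct symbols. So each of their $2^j$ patterns occurs on at least $(1-\gamma)2^{h-j}N$ records of either label. Any function of $S$ therefore errs on at least $(1-\gamma)2^hN$ records of the block. Summing over the good blocks,

$$\mathrm{err}(S)\ge(1-\gamma)^2n/2\ge(\tfrac12-\gamma)n. \qquad\square$$

**Proof of Theorem 2.** Suppose such an algorithm exists. Run it twice, within its time bound, on the data set of Section 3.1. Accept if an output has $|S|\le(\frac12-\gamma)k\log_2n$ and $\mathrm{err}(S)<(\frac12-\gamma)n$. By (1) and Lemma 5, instances of value $1$ are accepted with probability at least $3/4$, and instances of value at most $(\log N)^{-3}$ with probability $o(1)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. □

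**Proof of Theorem 3.** Suppose such an algorithm exists. Apply the construction of Section 3.1 with $\gamma=\min(\frac1{10},\frac{1-\beta}2)$. This gives $k$ and a data set $X_0$ with $n_0$ records and $m_0$ attributes, where $k\le m_0\le n_0^\gamma$. Put

$$y=k\log_2^2n_0,\qquad n=m=\lceil(100n_0/y)^{1/\beta}\rceil,\qquad \epsilon=n^{-\beta}.$$

Since $1-\gamma>\beta$, for large $n_0$ we have

$$n_0\le n\le n_0^{1/\beta},\qquad k\le m_0\le n^{1/4},\qquad y/200\le\epsilon n_0\le y/100.$$

Place the $m_0$ attributes among $m$ columns by a uniform random injection $\iota$, and fill the other columns with zeros. Append $n-n_0$ records whose attributes and label are all zero. Run the algorithm on this data set, and let $S_0=\iota^{-1}(S)$ for its output $S$. Let $t=\lceil(k/10)\log_2n_0\rceil$. Accept if $|S_0|<t$ and $S_0$ has error at most $n_0/5$ on $X_0$.

If the instance has value at most $(\log N)^{-3}$, Lemma 5 shows that we accept with probability $o(1)$.

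If it has value $1$, the label is the parity of $k$ attributes also on the padded data, so $\mathrm{OPT}_k=0$. By (1), the error of $S_0$ on $X_0$ is at most $L(S)$. By assumption,

$$E\,L(S)\le\frac{\beta^2}{4000}\cdot\frac{y}{\beta^2\epsilon}\le\frac{n_0}{20}.$$

So the error is at most $n_0/5$ with probability at least $3/4$.

It remains to bound $|S_0|$. On the all-zero data set, the output is independent of $\iota$ and has size at most $\sqrt m$. It therefore contains at least $t$ columns of the image of $\iota$ with probability at most $(\sqrt m\cdot m_0/m)^t\le m^{-t/4}$. For each $\iota$, the padded data differs from the all-zero data in at most $n_0$ records. Applying Definition 1 to each of these, and averaging over $\iota$,

$$\Pr[|S_0|\ge t]\le e^{\epsilon n_0}m^{-t/4}\le\exp\Big(\frac y{100}-\frac{y\ln2}{40}\Big)=o(1).$$

We thus accept with probability at least $3/4-o(1)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. □
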